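# Nonparametric James–Stein estimation at second order: Green potentials as double empirical priors, and shrinkage without a target

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Posterior means based on empirical likelihood have been proposed as distribution-free versions of the James–Stein estimator. We determine what such an estimator can achieve at order $n^{-2}$ in quadratic risk. Call an estimator of a mean in $\mathbb R^d$ *safe* if its risk exceeds that of the sample mean by at most $o(n^{-2})$, uniformly over all distributions with any given bound on the second moment.

We construct one safe estimator that, for $d\ge3$, gains at least order $n^{-2}$ at every distribution with finite, nonsingular covariance. In every dimension, the same estimator is second-order admissible in each nondegenerate natural exponential family that satisfies a tail regularity condition. Knowing the family therefore does not allow one to improve on it.

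We then show that, unlike in the normal model, no shrinkage target need be chosen. For $d\ge3$, one safe estimator that is equivariant under translations and rotations gains order $n^{-2}$ at every bounded nondegenerate distribution. For a nondegenerate family with natural parameter space $\mathbb R^d$, a safe translation equivariant improvement exists if and only if $d-h\ge3$. Here $h$ is the dimension spanned by the periods of the covariance matrix as a function of the natural parameter. All these results are asymptotic and use slowly increasing tuning constants.

Some key words: Empirical Bayes methods; Equivariance; Exponential tilting; Green potential; James–Stein estimator; Second-order admissibility.

## 1. INTRODUCTION

The sample mean of normal vectors is inadmissible in three or more dimensions (Stein 1956, James & Stein 1961). The normal theory has two further features. Some improvements are themselves admissible (Brown 1971, Strawderman 1971). Also, no improvement is translation equivariant, so the statistician must choose a target towards which to shrink (Stein 1956).

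Building on Lazar (2003), Vexler, Tao & Hutson (2014) replaced the likelihood in a posterior mean by the empirical likelihood. By also estimating the prior, they obtained "double empirical" estimators, which they proposed as nonparametric James–Stein rules. Their simulations suggested gains over the sample mean, even with noninformative priors, but they proved no risk inequality. Their work raises three questions. Can one distribution-free estimator improve on the sample mean without paying for it at other distributions? Can the improvement be made unimprovable? Is prior information needed at all?

Exact domination is impossible, because the sample mean is admissible in a model containing all finitely supported distributions (Meeden et al. 1985). It is also efficient at first order. We therefore compare risks at order $n^{-2}$, where a gain corresponds to a number of observations saved (Hodges & Lehmann 1970).

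Existing non-normal results restrict the model. They assume a specified exponential family (Hudson 1978, Berger 1980), spherical symmetry (Cellier & Fourdrinier 1995), or growing dimension or conditions on Stein kernels and zero-bias couplings (Wang et al. 2014, Fathi et al. 2022). On the line, gains are known for particular tail shapes or signs of the kurtosis (Fuller 1991, Koumpis & Kalogerias 2024).

Our closest antecedents are the parametric theory of second-order admissibility (Ghosh & Sinha 1981, Levit 1985) and the study of higher-order improvements through one-parameter subfamilies of a nonparametric model (Levit 1990). The roles of the natural parameter space, recurrence and superharmonic priors go back to Karlin (1958), Brown (1971) and Stein (1981), respectively. The new step here is to construct the superharmonic prior from the sample, so that one rule serves all the families at once. This construction also leads to improvements that need no target.

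Section 2 gives the construction and its risk expansion. Section 3 answers the first two questions, and Section 4 the third. Section 5 contains examples, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. DOUBLE EMPIRICAL PRIORS AND THEIR SECOND-ORDER RISK

Let $X_1,\ldots,X_n$ be independent with distribution $F$ on $\mathbb R^d$, mean $\theta(F)$ and finite covariance $\Sigma(F)$. We call $F$ *nondegenerate* if $\det\Sigma(F)>0$. An estimator is a sequence $\delta=(\delta_n)$, and its *saving* is
$$S_n(\delta,F)=n^2\{E|\bar X-\theta(F)|^2-E|\delta_n-\theta(F)|^2\}.$$
We call $\delta$ *safe* if, for every $r<\infty$,
$$\liminf_{n\to\infty}\ \inf\Big\{S_n(\delta,F):\int|x|^2dF\le r\Big\}\ge0. \tag{1}$$

Define
$$K(t)=\log\int e^{t\cdot x}dF(x),\qquad dF_t(x)=e^{t\cdot x-K(t)}dF(x).$$
Let $N$ be the interior of the convex set $\{K<\infty\}$. The *family of $F$* is $\{F_t:t\in N\}$. On $N$ we have $\theta(F_t)=\nabla K(t)$ and $\Sigma(F_t)=\nabla^2K(t)$. If $F$ is nondegenerate, $\nabla K$ is one-to-one. If also $N=\mathbb R^d$, it maps onto the interior of the convex hull of the support (Brown 1986).

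In this family, a prior density $m(t)$ gives a posterior mean of approximately $\bar X+n^{-1}\nabla\log m(\hat t)$, where $\hat t$ is the maximum likelihood estimator. We use this formula in the family generated by the empirical distribution, where $\hat t=0$ (cf. Efron 1981, Schennach 2005). It serves only as motivation, since the risk will be calculated directly.

Fix an integer $\ell\ge5$ and a radius $L$. Let $\rho(G)$ and $V(G)$ be infinitely differentiable functions of finitely many moments of a distribution $G$, with values in $[0,\ell]$. We call them the *source* and the *killing rate*. Let $B$ be Brownian motion with generator $\Delta$ and $B_0=0$. For $G$ with bounded support, define
$$m_G(t)=\frac1\ell+E\int_0^{\ell^2}\exp\Big\{-\frac s\ell-\int_0^sV(G_{t+B_y})\,dy\Big\}\rho(G_{t+B_s})\,ds, \tag{2}$$
and put $b(G)=\nabla\log m_G(0)$. Tilts compose by addition, so
$$b(G_t)=\nabla\log m_G(t). \tag{3}$$
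Thus all members of a family generate the same prior on that family. This is why estimating the prior will cost nothing at second order.

Write $F^L$ for $F$ conditioned on $\{|x|\le L\}$, and $\hat F_n$ for the empirical distribution. Let $\hat b=b(\hat F_n^L)$ if at least half the observations lie in this ball, and $\hat b=0$ otherwise. The estimator is
$$\delta_n=\bar X+\hat b/n. \tag{4}$$
Its saving is governed by
$$w(G)=-|b(G)|^2-2\operatorname{div}_t b(G_t)\big|_{t=0}=|b(G)|^2-\frac{2\Delta m_G(0)}{m_G(0)}.$$

LEMMA 1. (i) *At every $t$ with $V(G_t)=0$,*
$$0\le\Delta m_G(t)+\rho(G_t)\le m_G(t)/\ell. \tag{5}$$
*In particular, if $V(G)=0$, then*
$$\Big|w(G)-|b(G)|^2-\frac{2\rho(G)}{m_G(0)}\Big|\le\frac2\ell. \tag{6}$$

(ii) *There is a constant $C=C(d,\ell,L,\rho,V)$ such that, whenever $F(|x|\le L)\ge3/4$, the estimator* (4) *satisfies*
$$|S_n(\delta,F)-w(F^L)|\le C\{1+\operatorname{tr}\Sigma(F)\}n^{-1/2}.$$

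In each application, $L$, $\rho$ and $V$ are specified for every $\ell$. We then let $\ell=\ell_n\to\infty$ so slowly that the constants $C$ in Lemma 1 and in Lemma 3 below are at most $n^{1/4}$ for large $n$. These constants do not involve the distribution being sampled.

## 3. NONPARAMETRIC JAMES–STEIN ESTIMATION WITH A PROPER PRIOR

Let $\pi$ be a smooth positive probability density on $\mathbb R^d$. Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$. Denote by $\delta^\pi$ the estimator (4) with $L=e^\ell$ and
$$\rho(G)=\frac{\pi\{\theta(G)\}\det\Sigma(G)}{1+\pi\{\theta(G)\}\det\Sigma(G)},\qquad V(G)=\ell\,\zeta\Big(\ell^{-1}\int|x|^2dG\Big). \tag{7}$$
The numerator of $\rho$ is the prior $\pi$ expressed in the natural parameter. A change of variables therefore gives
$$0\le\rho\le1,\qquad \int\rho(G_t)\,dt\le1. \tag{8}$$

THEOREM 1. *The estimator $\delta^\pi$ is safe in every dimension. If $d\ge3$, then for every nondegenerate $F$ with finite covariance,*
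$$\liminf_{n\to\infty}S_n(\delta^\pi,F)\ge\tfrac23\rho(F)>0.$$

This requires no symmetry, independence of coordinates, higher moments or bound on the ratios of the eigenvalues of $\Sigma(F)$.

To state optimality, suppose $N$ is nonempty. Call $\delta$ *second-order admissible in the family of $F$* if every estimator $\delta'$ satisfying
$$\liminf_n\inf_{t\in A}\{S_n(\delta',F_t)-S_n(\delta,F_t)\}\ge0\quad\text{for all compact }A\subset N$$
also satisfies $\int_A|S_n(\delta',F_t)-S_n(\delta,F_t)|\,dt\to0$ for all such $A$. The competitor $\delta'$ may use knowledge of the family, and need not be safe. The integral disregards superefficiency on sets of vanishing measure.

Let $T_t=\inf\{s\ge0:t+B_s\notin N\}$. The *Green potential* of a function $q\ge0$ on $N$, and the saving associated with it, are
$$m(t)=E\int_0^{T_t}q(t+B_s)\,ds,\qquad W(t)=|\nabla\log m(t)|^2+\frac{2q(t)}{m(t)}\quad(t\in N). \tag{9}$$
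If $q$ is smooth and $m$ is locally bounded, then $m$ is smooth on $N$ and $-\Delta m=q$. The function $W/4$ is a Hardy weight of the type studied by Devyver et al. (2014). The next lemma is a statistical form of the criticality of such weights.

LEMMA 2. *Let $F$ be nondegenerate with $N$ nonempty. Suppose either that $W$ is given by* (9), *with $q$ smooth, positive and integrable and $m$ locally bounded, or that $d\le2$, $N=\mathbb R^d$ and $W=0$. If an estimator $\delta$ satisfies*
$$\liminf_n\inf_{t\in A}\{S_n(\delta,F_t)-W(t)\}\ge0$$
*for all compact $A\subset N$, then $\int_A|S_n(\delta,F_t)-W(t)|\,dt\to0$ for all such $A$. Consequently $\delta$ is second-order admissible in the family of $F$.*

We say that $F$ has *regular tails* if, for each $t$ outside the closure of $\{K<\infty\}$,
$$\int_{|x|\le L}e^{t\cdot x}dF(x)\ge L\quad\text{for all sufficiently large }L. \tag{10}$$
The condition is vacuous when $N=\mathbb R^d$. For gamma, logistic, lognormal and Pareto distributions, and their products, the integral grows exponentially in $L$.

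THEOREM 2. *Let $F$ be nondegenerate, with finite covariance and regular tails.*

(i) *If $d\ge3$ or $N\ne\mathbb R^d$, then $S_n(\delta^\pi,F_t)\to W(t)>0$ locally uniformly on $N$, where $W$ is given by* (9) *with $q(t)=\rho(F_t)$. If $0\notin N$, then $S_n(\delta^\pi,F)\to\infty$.*

(ii) *If $d\le2$ and $N=\mathbb R^d$, then every safe estimator satisfies $\int_A|S_n(\delta,F_t)|\,dt\to0$ for all compact $A$.*

(iii) *Whenever $N$ is nonempty, $\delta^\pi$ is second-order admissible in the family of $F$.*

The estimator $\delta^\pi$ is given neither the family nor its natural parameter space. The killing rate locates the boundary of $N$ from the data, and (2) converges to the Green potential of that domain.

## 4. NONPARAMETRIC JAMES–STEIN ESTIMATION WITHOUT A TARGET

The prior $\pi$ and the trimming ball both favour a location. To remove the second dependence, we average over the centre of the ball, as in the Hunt–Stein argument (Kiefer 1957).

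Fix a smooth, spherically symmetric probability density $k_1$ supported in $\{|a|\le1/2\}$, and put $k_L(a)=L^{-d}k_1(a/L)$. Take $V=0$. Let $\hat b_a$ be the statistic $\hat b$ computed from $X_1-a,\ldots,X_n-a$, and define
$$\delta_n=\bar X+\frac1n\int k_L(a-\bar X)\,\hat b_a\,da. \tag{11}$$
This estimator is translation equivariant for every $n$.

LEMMA 3. *Suppose $16\operatorname{tr}\Sigma(F)\le L^2$. Let $G^a$ be the law of $X_1-a$ given $|X_1-a|\le L$. Put $\theta=\theta(F)$ and $\bar b=\int k_L(a-\theta)b(G^a)\,da$. Then the estimator* (11) *satisfies*
$$\Big|S_n(\delta,F)-\int k_L(a-\theta)\{w(G^a)+|b(G^a)-\bar b|^2\}\,da\Big|\le\{1+\operatorname{tr}\Sigma(F)\}\Big(\frac{c\ell^3}{L}+\frac C{n^{1/2}}\Big),$$
*where $c$ depends only on $k_1$, and $C$ only on $d,\ell,L,\rho$ and $k_1$. In particular,* (11) *is safe whenever $L\ge e^\ell$.*

Now replace $\pi$ by the flat prior. Denote by $\delta^0$ the estimator (11) with
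$$L=e^\ell,\qquad\rho(G)=\frac{\ell\det\Sigma(G)}{\ell+\det\Sigma(G)}.$$

THEOREM 3. *The estimator $\delta^0$ is safe, and is equivariant under translations and orthogonal transformations.*

*Let $d\ge3$, and let $F$ be nondegenerate with bounded support. Let $\mathcal C$ be the interior of the convex hull of its support, and let $\tau:\mathcal C\to\mathbb R^d$ be the inverse of $\nabla K$. Then $S_n(\delta^0,F_t)\to W(t)>0$ locally uniformly, where $W$ is given by* (9) *with $q(t)=\det\Sigma(F_t)$. The potential is*
$$m(t)=\frac1{(d-2)\omega_d}\int_{\mathcal C}|t-\tau(\vartheta)|^{2-d}\,d\vartheta, \tag{12}$$
*where $\omega_d$ is the area of the unit sphere. Moreover, $\delta^0$ is second-order admissible in the family of $F$.*

Formula (12) averages Stein's harmonic prior over all targets $\vartheta$ with equal weight. Mixing over targets is familiar from George (1986). In the normal model, a flat mixture diverges and leaves no preferred direction. Here only targets inside the convex hull can be reached by tilting, and a strict gain remains.

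The next result identifies exactly when a target is necessary, among families with $N=\mathbb R^d$. Define
$$H=\{t:F_t\text{ is a translate of }F\},\qquad h=\dim\operatorname{span}H.$$
The laws $F_s$ and $F_t$ are translates if and only if $K(s+\cdot)-K(t+\cdot)$ is affine. Hence $H$ is the group of periods of $t\mapsto\Sigma(F_t)$, and $F_s$ and $F_t$ are translates exactly when $s-t\in H$.

THEOREM 4. *In parts* (i) *and* (ii), *let $F$ be nondegenerate with $N=\mathbb R^d$.*

(i) *If $d-h\ge3$, there is a safe translation equivariant estimator, depending on the family, such that $\liminf_n\inf_{t\in A}S_n(\delta,F_t)>0$ for every compact $A$.*

(ii) *If $d-h\le2$, every safe translation equivariant estimator satisfies $\int_A|S_n(\delta,F_t)|\,dt\to0$ for every compact $A$.*

(iii) *For every safe translation equivariant estimator, there is a nondegenerate $F$ with $N=\mathbb R^d$, $h=0$ and $\liminf_nS_n(\delta,F)=0$.*

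A normal distribution has $h=d$, which accounts for the need for a target in the classical problem. A bounded distribution has $h=0$. Part (iii) shows that the dependence on the family in (i) cannot be removed in general, although Theorem 3 removes it for all bounded distributions.

## 5. EXAMPLES

*The empirical likelihood posterior mean.* Consider Bernoulli$(p)$ data with $j$ successes, where $0<j<n$. The empirical likelihood is proportional to $\theta^j(1-\theta)^{n-j}$, so its flat-prior posterior mean is $(j+1)/(n+2)$. Constant samples have exponentially small probability. The saving therefore tends to $8p(1-p)-1$, which is negative when $p$ is near 0 or 1. This estimator is not safe.

*The normal family.* For $d\ge3$, the potential in Theorem 2 is a mixture of the harmonic priors $|t-s|^{2-d}$. The limiting correction made by $\delta^\pi$ is thus that of a Bayes rule of the type considered by Stein (1981), although normality is never assumed.

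*Independent signs.* Let $F$ be uniform on $\{-1,1\}^d$, with $d\ge3$. In Theorem 3, $q(t)=\prod_j\operatorname{sech}^2t_j$, and $\nabla m(0)=0$ by symmetry. Since $\log\cosh x\le x^2/2$ and $x\mapsto\log\cosh\sqrt x$ is concave,
$$e^{-|t|^2}\le q(t)\le\operatorname{sech}^2|t|.$$
Polar integration gives $1/2\le(d-2)m(0)\le\log2$. Hence
$$2(d-2)/\log2\le\lim_nS_n(\delta^0,F)\le4(d-2).$$

*Lognormal coordinates.* If the coordinates are independent and lognormal, then (10) holds and $0\notin N$. Theorem 2 gives $S_n(\delta^\pi,F)\to\infty$ in every dimension.

## 6. DISCUSSION

At second order, the James–Stein phenomenon extends to every distribution with finite nonsingular covariance in three or more dimensions. Under the tail condition (10), one rule is also admissible at that order in every natural exponential family. The need for a shrinkage target does not extend in the same way. When all exponential moments are finite, it arises only from coincidences between tilting and translation.

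These are existence and optimality results. The sequence $\ell_n$ may increase very slowly, and we make no claim about moderate sample sizes. The estimators are not scale equivariant at finite $n$, although the limiting correction determined by (12) is. We have not determined whether (10) can be dropped from Theorem 2(iii).

## APPENDIX

### Proof of Lemma 1

(i) Since $G$ has bounded support, $t\mapsto\rho(G_t)$ and $v(t)=V(G_t)$ have bounded derivatives of all orders. Let $P_s$ be the Feynman–Kac semigroup with generator $\Delta-v$, and put $u=m_G-1/\ell$. Integrating the derivative of $e^{-s/\ell}P_s\rho$ over $0\le s\le\ell^2$ gives
$$(\Delta-v-1/\ell)u=e^{-\ell}P_{\ell^2}\rho-\rho.$$
For $\ell\ge5$, we have $0\le e^{-\ell}P_{\ell^2}\rho\le\ell e^{-\ell}\le\ell^{-2}$. This proves (5), and (6) follows.

(ii) Let $\mathbb B=\{|x|\le L\}$. For a signed measure $\eta$ on $\mathbb B$, let $\|\eta\|$ be its norm in the dual of the Sobolev space $H^d(\mathbb B)$. This is a Hilbert norm. By Sobolev embedding, point masses are uniformly bounded in it. For each multi-index $\alpha$,
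$$\Big|\int x^\alpha e^{s\cdot x}d\eta\Big|\le C_\alpha e^{(L+1)|s|}\|\eta\|.$$

For a positive measure $\nu$ on $\mathbb B$ with mass in $[1/2,2]$, put $\beta(\nu)=b\{\nu/\nu(\mathbb B)\}$. Each moment of the normalized tilt of $\nu$ by $s$ is a ratio of two integrals of the above form. Its denominator is at least $e^{-L|s|}/2$. Its $j$th derivative in the direction $\eta$ is therefore bounded by $Ce^{C|s|}\|\eta\|^j$, for $j=1,2$.

The integrand in (2) and its $t$-gradient are built from smooth functions of finitely many such moments, evaluated along $B$. The moments range over a compact set. Since $\exp(C\max_{s\le\ell^2}|B_s|)$ is integrable, we may differentiate under the expectation. Using $m_G\ge1/\ell$, we obtain
$$|\beta(\nu)|\le C,\qquad|\beta'(\nu)\eta|\le C\|\eta\|,\qquad|\beta''(\nu)(\eta,\eta)|\le C\|\eta\|^2.$$

Let $\nu$ and $\hat\nu$ be the restrictions of $F$ and $\hat F_n$ to $\mathbb B$. Their difference is an average of bounded, centred, independent Hilbert-space variables, so $E\|\hat\nu-\nu\|^4\le Cn^{-2}$. Hoeffding's inequality gives $\operatorname{pr}\{\hat\nu(\mathbb B)<1/2\}\le e^{-n/8}$. Taylor's theorem now yields
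$$\hat b=b(F^L)+\frac1n\sum_{i=1}^n\psi(X_i)+R_n,\qquad E|R_n|^2\le Cn^{-2}. \tag{A1}$$
Here $\psi(x)=\beta'(\nu)\{1_{\mathbb B}(x)\epsilon_x-\nu\}$, where $\epsilon_x$ is the point mass at $x$. The function $\psi$ is bounded and has mean zero.

With $\theta=\theta(F)$, linearity gives
$$E\{\psi(X_1)(X_{1j}-\theta_j)\}=\beta'(\nu)\{(x_j-\theta_j)\nu\}=\frac{\partial}{\partial t_j}b\{(F^L)_t\}\Big|_{t=0}. \tag{A2}$$
The last equality follows by differentiating $\beta(e^{t\cdot(x-\theta)}\nu)$. Finally,
$$S_n(\delta,F)=-E|\hat b|^2-2nE\{\hat b\cdot(\bar X-\theta)\}.$$
Substitute (A1) and (A2). The Cauchy–Schwarz inequality bounds $nE(|R_n||\bar X-\theta|)$ by $C\{\operatorname{tr}\Sigma(F)/n\}^{1/2}$, which completes the proof.

### Proof of Theorem 1

Suppose $\int|x|^2dF\le r$. For large $\ell$, depending only on $r$, we have $F(|x|\le L)\ge3/4$ and $V(F^L)=0$. Lemma 1 gives
$$S_n(\delta^\pi,F)\ge\frac{2\rho(F^L)}{m_{F^L}(0)}-\frac2\ell-(1+r)n^{-1/4}. \tag{A3}$$
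This proves safety.

The density of $B_s$ is at most $s^{-d/2}$. For $d\ge3$, (8) therefore gives
$$m_{F^L}(0)\le\ell^{-1}+\int_0^\infty\min(1,s^{-d/2})\,ds\le\ell^{-1}+3.$$
Since $\rho(F^L)\to\rho(F)$, the second assertion follows from (A3).

### Proof of Lemma 2

We first derive a form of the van Trees inequality (cf. Gill & Levit 1995). For any estimator and any Lipschitz function $\varphi$ with compact support in $N$,
$$\int S_n(\delta,F_t)\varphi(t)^2dt\le4\int|\nabla\varphi|^2dt. \tag{A4}$$
Put $g=n(\delta_n-\bar X)$. If $\int E_t|g|^2\varphi^2dt=\infty$, the left side is $-\infty$. Otherwise, note that $n\{\bar X-\theta(F_t)\}$ is the score for $t$. Integration by parts shows that the left side equals
$$\int E_t(-|g|^2\varphi^2+4\varphi\,g\cdot\nabla\varphi)\,dt=4\int|\nabla\varphi|^2dt-\int E_t|g\varphi-2\nabla\varphi|^2dt.$$
This proves (A4).

In the second case of the lemma, set $m=1$. In both cases, $W=-4\Delta\sqrt m/\sqrt m$. Taking $\varphi=\xi\sqrt m$ in (A4) and integrating by parts gives
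$$\int\{S_n(\delta,F_t)-W\}\,m\xi^2dt\le4\int m|\nabla\xi|^2dt.$$
By assumption, the negative part of $S_n-W$ tends to zero uniformly on the support of $\xi$. Hence
$$\limsup_n\int|S_n(\delta,F_t)-W|\,m\xi^2dt\le4\int m|\nabla\xi|^2dt. \tag{A5}$$
It suffices to find compactly supported Lipschitz functions $\xi$ that tend to 1 locally uniformly while the right side tends to zero. If $m=1$ and $d\le2$, take
$$\xi(t)=\min\{1,(2-\log|t|/\log R)_+\},\qquad R\to\infty. \tag{A6}$$

For a Green potential, exhaust $N$ by increasing smooth bounded domains $N_j$ with closures in $N$. Let $m_j$ solve $-\Delta m_j=q$ in $N_j$ with zero boundary values. Then $m_j\uparrow m$. Put $\xi_j=m_j/m$ on $N_j$, and $\xi_j=0$ elsewhere. The differences $m-m_j$ are harmonic on $N_j$ and decrease to zero, so $\xi_j\to1$ locally in $C^1$.

Since $m\nabla\xi_j=\nabla m_j-\xi_j\nabla m$ and $0\le\xi_j\le1$,
$$\int m|\nabla\xi_j|^2=\int_{N_j}\{\nabla\xi_j\cdot\nabla m_j-\nabla(\xi_j^2/2)\cdot\nabla m\}=\int q\,(\xi_j-\xi_j^2/2)\le\frac12\int q.$$
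Thus $\sqrt m\,\nabla\xi_j$ is bounded in $L^2(N)$ and tends to zero locally. It therefore tends to zero weakly. By Mazur's lemma, finite convex combinations of terms with arbitrarily large indices tend to zero in norm. The same combinations of the $\xi_j$ are the required functions.

For admissibility, apply the first conclusion of the lemma to both $\delta$ and its competitor $\delta'$.

### Proof of Theorem 2

Part (ii) follows from Lemma 2, because second moments are bounded on compact sets of $t$. Part (iii) follows from (i), safety and Lemma 2. It remains to prove (i).

Write $m_\ell=m_{F^L}$, $q_\ell(t)=\rho\{(F^L)_t\}$ and $v_\ell(t)=V\{(F^L)_t\}$. Let $P_s^\ell$ be the symmetric semigroup of Brownian motion killed at rate $v_\ell$. We show that $m_\ell\to m$ pointwise on $\mathbb R^d$, where $m=0$ outside $N$, and that the $m_\ell$ are locally uniformly bounded.

*Step 1: finite times.* On each compact subset of $N$, the moments of $(F^L)_t$ converge uniformly to those of $F_t$. On that set, $q_\ell\to q$ uniformly and eventually $v_\ell=0$.

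If $t$ is outside the closure of $\{K<\infty\}$, then (10) gives, for large $\ell$,
$$(F^L)_t(|x|\le2\sqrt\ell)\le\exp(2|t|\sqrt\ell-\ell)\to0.$$
Hence $v_\ell(t)=\ell$ eventually.

If $s<T_t$, the path up to time $s$ lies in a compact subset of $N$. At time $T_t$, the path is on or beyond the boundary of a closed half-space containing $\{K<\infty\}$. Almost surely, it then spends positive time outside this half-space before any $s>T_t$. For such $s$, Fatou's lemma gives $\int_0^sv_\ell(t+B_y)\,dy\to\infty$. By bounded convergence, for each fixed $M>0$,
$$\int_0^Me^{-s/\ell}P_s^\ell q_\ell(t)\,ds\to E\int_0^{M\wedge T_t}q(t+B_s)\,ds, \tag{A7}$$
$$\limsup_\ell P_M^\ell1(t)\le\operatorname{pr}(T_t\ge M). \tag{A8}$$

If $d\ge3$, then (8) bounds the integral over $s>M$ by $\int_M^\infty s^{-d/2}ds$. This gives the required convergence and boundedness. Steps 2 and 3 treat $d\le2$ with $N\ne\mathbb R^d$.

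*Step 2: the sources are tight.* Let $\mathcal C$ be the interior of the convex hull of the support of $F$. Given $\varepsilon>0$, choose a compact $A\subset\mathcal C$ with $\int_{\mathcal C\setminus A}\pi<\varepsilon$. By compactness, there are $L_0$ and $c>0$ such that
$$F\{x:|x|\le L_0,\ e\cdot(x-\vartheta)\ge c\}\ge c$$
for all $\vartheta\in A$ and all unit vectors $e$.

Suppose $L\ge L_0$ and $(F^L)_t$ has mean $\vartheta\in A$. Then $t$ minimizes the convex function $s\mapsto\int_{|x|\le L}e^{s\cdot(x-\vartheta)}dF$. Comparison with $s=0$ gives $ce^{c|t|}\le1$. Changing variables from $t$ to the mean, we conclude that for some $R$ and all large $\ell$,
$$\int_{|t|>R}q_\ell(t)\,dt\le\varepsilon. \tag{A9}$$

*Step 3: long times.* Choose a ball $Q$ outside the closure of $\{K<\infty\}$. For large $\ell$, we have $v_\ell\ge1$ on at least half of $Q$. A path starting in $Q$ is then killed within unit time with probability bounded away from zero.

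Let $r\ge1$. A path starting in $\{|x|\le r\}$ is in $Q$ at time $r^2$ with probability at least $cr^{-d}$. It is therefore killed by time $r^2+1$ with probability at least $c'r^{-d}$. By the strong Markov property, the expected total time spent in $\{|x|\le r\}$ before killing is at most $Cr^{d+2}$, from any starting point.

Let $f_t$ be the density of $t+B_1$. Summing the last bound over shells against the Gaussian tails of $f_t$ gives
$$\Big\|\int_0^\infty P_s^\ell f_t\,ds\Big\|_\infty\le C(t),$$
where $C(t)$ is locally bounded and independent of large $\ell$. For $g\ge0$, we have $P_1^\ell g(t)\le\int f_tg$. Symmetry of the semigroup thus gives, for $M\ge0$,
$$\int_{M+1}^\infty P_s^\ell q_\ell(t)\,ds\le\int q_\ell\,P_M^\ell\Big(\int_0^\infty P_s^\ell f_t\,ds\Big)\le C(t)\int q_\ell\,P_M^\ell1.$$

Taking $M=0$ proves local boundedness of $m_\ell$. By (A8) and (A9), the upper limit in $\ell$ of the last integral is at most
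$$\varepsilon+\int_{|x|\le R}\operatorname{pr}(T_x\ge M)\,dx.$$
Since $N$ lies in a half-space, $T_x<\infty$ almost surely. Let $M\to\infty$ and then $\varepsilon\to0$. Together with (A7), this proves $m_\ell\to m$.

*Step 4: the saving.* By (5), both $m_\ell$ and $\Delta m_\ell$ are bounded on each compact subset of $N$ for large $\ell$. Interior estimates for Poisson's equation make the gradients locally bounded and equicontinuous (Gilbarg & Trudinger 2001, Theorem 3.9). Hence $m_\ell\to m$ locally in $C^1$ on $N$, where $m>0$.

Since $(F_t)^L=(F^L)_t$, equation (3) and Lemma 1 give $S_n(\delta^\pi,F_t)\to W(t)$ locally uniformly. If $0\notin N$, then $m_\ell(0)\to0$, whereas $\rho(F^L)\to\rho(F)>0$. Thus (A3) gives $S_n(\delta^\pi,F)\to\infty$.

### Proof of Lemma 3

Since $V=0$ and $0\le\rho\le\ell$, differentiating the Gaussian kernel gives $|\nabla_tE\rho(G_{t+B_s})|\le\ell s^{-1/2}$. Therefore $|b(G)|\le2\ell^3$, a bound that does not depend on $L$.

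Let $b^*$ be the integral in (11), and put $\tilde b=\int k_L(a-\theta)\hat b_a\,da$. Since $\int|\nabla k_L|=L^{-1}\int|\nabla k_1|$,
$$|b^*-\tilde b|\le c\ell^3|\bar X-\theta|/L.$$
Replacing $b^*$ by $\tilde b$ changes $2nE\{b^*\cdot(\bar X-\theta)\}$ by at most $2c\ell^3\operatorname{tr}\Sigma(F)/L$. It changes $E|b^*|^2$ by at most $C\{\operatorname{tr}\Sigma(F)/n\}^{1/2}$.

For $|a-\theta|\le L/2$, Chebyshev's inequality gives $F(|x-a|\le L)\ge3/4$. Thus (A1) and (A2) apply to each $\hat b_a$ with the same constants. Averaging them shows that the saving is, up to the stated error,
$$-|\bar b|^2-2\int k_L(a-\theta)\operatorname{div}_tb\{(G^a)_t\}\big|_{t=0}\,da.$$
This equals the integral in the lemma. Safety follows because (6) gives $w(G^a)\ge-2/\ell$.

### Proof of Theorem 3

Safety follows from Lemma 3. The source, the ball, $k_L$ and the law of $B$ are orthogonally invariant, which gives orthogonal equivariance.

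Once $L$ exceeds twice the diameter of the support, trimming has no effect for any $a$ that receives weight in Lemma 3. This holds under every $F_t$. Each $G^a$ is then a translate of $F_t$. Since the source is translation invariant,
$$S_n(\delta^0,F_t)=w(F_t)+o(1)$$
uniformly in $t$.

The function $q(t)=\det\Sigma(F_t)$ is smooth, positive and bounded. Its integral is the volume of $\mathcal C$. Its Green potential on $\mathbb R^d$ is therefore bounded, and equals (12) by the substitution $\vartheta=\nabla K(s)$.

As $\ell\to\infty$, $\rho(F_t)$ increases to $q(t)$, uniformly in $t$. Monotone convergence gives $m_F-1/\ell\uparrow m$. As in Step 4 above, the convergence holds locally in $C^1$, and (6) gives $w(F_t)\to W(t)$ locally uniformly. Lemma 2 gives admissibility.

### Proof of Theorem 4

Write $t=(y,z)$, with $y\in\operatorname{span}H$ and $z$ in its orthogonal complement.

(i) Put $q(t)=1/(1+e^{|z|^2})$. Since $z$ has at least three coordinates,
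$$\sup_t\int_0^\infty Eq(t+B_s)\,ds<\infty. \tag{A10}$$

The central moments of $F_t$ are continuous in $t$. Since all exponential moments are finite, they determine $F_t$ up to translation. Two parameter values with the same central moments therefore differ by an element of $H$, and have the same $z$.

Apply the Stone–Weierstrass theorem on the ball $|t|\le\ell+\ell^2$, after identifying points with equal central moments. It gives a polynomial $p_\ell$ in finitely many central moments such that the source $\rho=1/(1+e^{p_\ell})$ satisfies $|\rho(F_t)-q(t)|\le\ell^{-3}$ on this ball.

Let $|t|\le\ell$ and $|a-\theta(F_t)|\le L/2$, and form $G^a$ from $F_t$. For large $L$, the ball with centre $a$ and radius $L$ contains $\{|x|\le L/4\}$. We may therefore choose $L\ge e^\ell$ so large that
$$|\rho\{(G^a)_s\}-q(t+s)|\le2\ell^{-3}\qquad(|s|\le\ell^2)$$
for all such $t$ and $a$. Then
$$m_{G^a}(0)\le\frac3\ell+\int_0^\infty Eq(t+B_s)\,ds+\ell^2\operatorname{pr}\Big(\max_{s\le\ell^2}|B_s|>\ell^2\Big).$$
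By (A10), the right side is bounded by a constant $M$ independent of $\ell$, $t$ and $a$. Lemma 3 and (6) show that (11) is safe, and that its saving at $F_t$ is at least $2q(t)/M-o(1)$, locally uniformly in $t$.

(ii) Equivariance makes $S_n(\delta,F_t)$ periodic under $H$. This group contains a lattice of full rank in its span. Let $\bar S_n(z)$ be the average of the saving over one lattice cell in $y$.

Fix a compactly supported Lipschitz function $\xi(z)$. By safety and periodicity, $S_n\ge-o(1)$ uniformly over all $y$ and all $z$ in the support of $\xi$. For each $n$, the saving is also bounded above there, since $S_n\le n\operatorname{tr}\Sigma(F_t)$.

Apply (A4) with $\varphi(y,z)=\chi(y/R)\xi(z)$, where $\chi$ is smooth and compactly supported with $\int\chi^2=1$. Divide by $R^h$ and let $R\to\infty$. Periodicity gives
$$\int\bar S_n(z)\xi(z)^2dz\le4\int|\nabla\xi|^2dz.$$
If $d-h$ is 1 or 2, the functions (A6) make the right side arbitrarily small. If $d=h$, there is no variable $z$, and the inequality reads $\bar S_n\le0$. In either case, the uniform bound $S_n\ge-o(1)$ gives the assertion.

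(iii) For $(\alpha,\beta)$ in the $2d$-dimensional torus of angles, let $F^{\alpha,\beta}$ have density proportional to $e^{-|x|^2/2}f(x)$, where
$$f(x)=\prod_{j=1}^d\{3+\cos(x_j+\alpha_j)+\cos(\sqrt2\,x_j+\beta_j)\}.$$
These distributions have $N=\mathbb R^d$ and uniformly bounded second moments.

Suppose the tilt by $t$ equals the translate by $a$. Since $f$ is bounded above and away from zero, we must have $a=t$ and $f(x-t)=f(x)$. Irrationality of $\sqrt2$ then forces $t=0$. Thus $h=0$.

The tilt of $F^{\alpha,\beta}$ by $t$ is, however, a translate of $F^{\alpha+t,\,\beta+\sqrt2t}$. Let $s_n$ be the average of $S_n(\delta,F^{\alpha,\beta})$ over the torus. Averaging (A4) and using equivariance gives
$$s_n\int\varphi^2\le4\int|\nabla\varphi|^2.$$
Dilating $\varphi$ shows that $s_n\le0$. By safety, the savings are uniformly at least $-o(1)$. Fatou's lemma now gives $\liminf_nS_n(\delta,F^{\alpha,\beta})=0$ for almost every $(\alpha,\beta)$.
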